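# Provisional Acknowledgments for Noisy Stop Feedback: An Improved Achievability Bound and a Sharp Second-Order Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a nonasymptotic achievability bound for variable-length stop-feedback codes with a noisy feedback link. The receiver starts acknowledging before it can decode reliably, and the transmitter waits for a run of acknowledgments. For runs of length one, the bound is at least as tight as that of Östman, Devassy, Durisi, and Ström.

We then fix the round structure and assume that both links are discrete memoryless channels with positive transition probabilities. Let $C>0$ be the forward capacity per round, and let $D_{\rm f}>0$ be the largest divergence between two output laws of the feedback link. For fixed error probability $\epsilon\in(0,1)$ and average service time $\ell$, the largest number of messages satisfies
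$$\log M^*=\frac{\ell C}{1-\epsilon}-\log \ell+o(\log\ell)$$
if and only if $D_{\rm f}\ge C$. Every code that stops at the first detected acknowledgment, as in the earlier bounds, loses more than any multiple of $\sqrt\ell$. For $D_{\rm f}<C$, we determine the coefficient of $\log\ell$ for i.i.d. capacity-achieving codebooks and bound it for arbitrary codes.

## I. Introduction

Retransmission protocols let the receiver decide how long a packet occupies the channel. They are modeled by variable-length stop-feedback (VLSF) codes, in which feedback affects only the time at which transmission ends. With error-free acknowledgments (ACKs) on a discrete memoryless channel of capacity $C$, Polyanskiy, Poor, and Verdú [1] showed that average length $\ell$ and error probability $\epsilon$ allow
$$\log M\ge \frac{\ell C}{1-\epsilon}-\log\ell+O(1).\tag{1}$$
The square-root penalty of fixed-length coding is absent from (1).

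Östman, Devassy, Durisi, and Ström [2, Thm. 1] extended the nonasymptotic bound behind (1) to noisy ACKs. They left open whether a second-order result holds in that setting. This paper determines when (1) survives feedback noise, for discrete channels with positive transition probabilities.

*Contributions:* We keep the channels, the service-time metric, and the synchronization assumption of [2]. We enlarge the class of codes: the transmitter may remember past feedback, and the receiver may withdraw an ACK and may decide when transmission ends.

Theorem 1 is a nonasymptotic bound for general memoryless channels that implies [2, Thm. 1]. The other results assume a fixed round structure, finite alphabets, and positive transition probabilities. Write $K=\log M$. For fixed $\epsilon$ they give the following values of the excess $C\ell/(1-\epsilon)-K$.

| Codes | Feedback link | Smallest excess |
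|---|---|---|
| Stop at the first detected ACK, as in [2], [3] | any | grows faster than $\sqrt K$ |
| All | $D_{\rm f}\ge C$ | $(1+o(1))\log K$ |
| i.i.d. capacity-achieving codebooks | $D_{\rm f}<C$ | $\big(\frac{3C}{2D_{\rm f}}-\frac12+o(1)\big)\log K$ |
| All | $D_{\rm f}<C$ | order $\log K$, coefficient strictly above $1$ |

Error probabilities that decay polynomially in $K$ are also covered.

The threshold has a simple explanation. The transmitter must avoid a false stop in about $\sqrt K$ plausible rounds, with total failure probability about $1/K$. It therefore needs $\frac32\log K$ nats of evidence. The transmitted codeword stands out from its rivals once its information density passes $K-\frac12\log K$, and decoding is reliable enough at $K+\log K$. This climb takes $\frac{3}{2C}\log K$ rounds. If the receiver acknowledges during the climb, the evidence arrives in time exactly when $D_{\rm f}\ge C$.

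*Prior Art:* The closest work is by Östman [3], who gives a finite-blocklength converse, tighter random-coding bounds, and explicit codes for the model of [2]. In that work an ACK is final, and the transmitter stops at the first one it detects. We borrow from [3] the ranking of simultaneous threshold crossings by score and the forced decision at the deadline. For noiseless full feedback, the logarithmic term was found by Yavas and Tan [4] and Yavas [5]. For stop feedback, the converse in [5] leaves a gap of order $\log\ell$ to (1).

Synchronization through noisy feedback is studied in [6], [7]. Waiting for several ACKs [8] and predicting the decoding outcome [9] are known protocol ideas. What we add is a rule that ties the number of ACKs sent to the information density, together with its analysis.

Several tools come from elsewhere. Dropping packets at time zero is from [1]. The $\frac12\log K$ gain rests on the estimate used for the random-coding union bound [10, Lemma 47]. That near-optimal codes rarely err late is also observed in [5]. Our converse uses the change of measure of sequential change detection [11] and a list-decoding and sphere-packing argument in the spirit of [12]. It also smooths the channel output, as in [13], by applying a kernel and then its reversal, as in the classical recovery inequality of [14].

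*Notation:* Logarithms are natural, $[z]^+=\max\{z,0\}$, and $Y^\nu=(Y_1,\dots,Y_\nu)$. Relative entropy is $D(\cdot\|\cdot)$. Maxima over rounds include only positive indices, with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

## II. System Model

A round consists of $n$ forward channel uses followed by $n_{\rm f}$ feedback channel uses. We treat each block as one letter. The forward channel maps $x$ to the output law $P_x$, and the feedback channel maps $\bar x$ to $\bar P_{\bar x}$. Both are memoryless across rounds, and their noises are independent. Service time is counted in rounds.

### A. Definition of a VLSF Code

**Definition 1.** An $(\ell_{\rm a},M,\epsilon)$ code for a message $W$ uniform on $\{1,\dots,M\}$ consists of:

- common randomness $U$, independent of $W$;
- forward encoders $X_\nu=f_\nu(U,W)$, with channel outputs $Y_\nu$;
- feedback encoders $\bar X_\nu=\bar f_\nu(U,Y^\nu)$, with channel outputs $\bar Y_\nu$;
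- a stopping time $\tau_{\rm tx}\ge0$ of the filtration $\sigma(U,\bar Y^\nu)$, with $\mathbb E[\tau_{\rm tx}]\le\ell_{\rm a}$;
- decoders $\widehat W_\nu=g_\nu(U,Y^\nu)$, which may erase, such that $\widehat W=\widehat W_{\tau_{\rm tx}}$ satisfies $\mathbb P[\widehat W\ne W]\le\epsilon$.

The code has *deadline* $\ell_{\rm m}$ if $\tau_{\rm tx}\le\ell_{\rm m}$.

As in [2], the receiver learns when transmission has ended. The stopping rule has no access to $W$, and $\tau_{\rm tx}=0$ represents a dropped packet.

We call the stopping rule *memoryless* if
$$\tau_{\rm tx}=\min\{\nu\ge0:\bar g_\nu(U,\bar Y_\nu)=\mathrm{ACK}\}$$
for some detectors $\bar g_\nu$, where $\bar Y_0$ is void. This allows deadlines, dropping, and detectors that vary with the round. All codes of [2] and [3] have memoryless stopping rules.

## III. Main Result

In our scheme the receiver sends a bit $F_\nu\in\{\mathrm{ACK},\mathrm{NACK}\}$ in each round, and the transmitter detects it as $\widehat F_\nu$. Let $p_{\rm sc}$ be the probability that an ACK is read as a NACK, and $p_{\rm cs}$ the probability of the opposite error. The transmitter listens from round $\nu_0$ on and waits for $m$ consecutive ACKs:
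$$\tau_{\rm tx}=\min\Big\{\ell_{\rm m},\ \min\{\nu\ge\nu_0+m-1:\widehat F_{\nu-m+1}=\dots=\widehat F_\nu=\mathrm{ACK}\}\Big\}.\tag{2}$$
Let $G_\nu$ be the mean of (2) when the receiver sends NACK before round $\nu$ and ACK from round $\nu$ on. Let $\xi_\nu$ be the probability that $\tau_{\rm tx}\ge\nu$ when it sends only NACKs. Both can be computed from the Markov chain of run lengths.

Fix an input distribution $P_X$ with positive, finite mutual information. Let $(X_\nu,Y_\nu)$ be i.i.d. input–output pairs, and let $(\widetilde X_\nu)$ be an independent i.i.d. sequence with law $P_X$. Let $I_\nu$ and $\widetilde I_\nu$ be the information density $\log\frac{dP_{Y^\nu|X^\nu}}{dP_{Y^\nu}}$ evaluated at $(X^\nu,Y^\nu)$ and $(\widetilde X^\nu,Y^\nu)$, respectively.

For thresholds $-\infty=\gamma_0<\gamma_1\le\dots\le\gamma_m<\infty$, define
$$\sigma=\min\{\nu\ge1:I_\nu\ge\gamma_1\},\quad \tau=\min\{\nu\ge1:I_\nu\ge\gamma_m\},\quad \tilde\tau=\min\{\nu\ge1:\widetilde I_\nu\ge\gamma_m\}.$$
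Let $I^*_\nu$ and $\widetilde I^*_\nu$ be the maxima of $I_k$ and $\widetilde I_k$ over $\nu-m<k\le\nu$. For an event $\mathcal B$, put
$$\langle\mathcal B\rangle=\min\{1,(M-1)\,\mathbb P[\mathcal B\mid X^\infty,Y^\infty]\}.$$
Finally, set
$$\omega=\begin{cases}\big\langle\max_{\sigma-m<k<\sigma}\widetilde I_k\ge\gamma_1\big\rangle&\text{if }I_{\sigma+j-1}\ge\gamma_j\text{ for }j=1,\dots,m,\\ 1&\text{otherwise,}\end{cases}$$
$$J_\nu=\mathbb P[\tau\ge\nu=\tilde\tau,\ \widetilde I_\nu>I_\nu]+\tfrac12\,\mathbb P[\tau\ge\nu=\tilde\tau,\ \widetilde I_\nu=I_\nu],$$
$$\zeta_{\nu,r}=\mathbb E\Big[\mathbb 1\{\tau>\nu\}\,\big\langle\widetilde I^*_\nu\ge\max\{\gamma_r,I^*_\nu\}\big\rangle\Big].$$

**Theorem 1.** Suppose that a feedback encoder and detector attain $(p_{\rm sc},p_{\rm cs})$ with $p_{\rm sc}+p_{\rm cs}\le1$. For all positive integers $M,m,\nu_0,\ell_{\rm m}$, and all $P_X$ and thresholds as above, there is a code with deadline $\ell_{\rm m}$ such that
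$$\mathbb E[\tau_{\rm tx}]\le\mathbb E\big[G_\sigma+\omega\,(G_\tau-G_\sigma)\big],\tag{3}$$
$$\mathbb P[\widehat W\ne W]\le(M-1)\sum_{\nu=1}^{\ell_{\rm m}}\xi_\nu J_\nu+\sum_{\nu=\nu_0+m-1}^{\ell_{\rm m}-1}\xi_{\nu-m+1}\sum_{r=0}^{m-1}p_{\rm cs}^{\,m-r}\zeta_{\nu,r}+\xi_{\ell_{\rm m}}\zeta_{\ell_{\rm m},0}.\tag{4}$$

*Proof:* See Appendix A. ∎

For $m=\nu_0=1$ we have $\sigma=\tau$ and $\xi_\nu=(1-p_{\rm cs})^{\nu-1}$, and (3) is the service-time bound of [2, Thm. 1] after summation by parts. The relaxation $\zeta_{\nu,0}\le\mathbb P[\tau>\nu]$ then turns (4) into the bound of [3, Props. 4 and 5] for the information-density score. The further relaxation $J_\nu\le\mathbb P[\tau\ge\nu=\tilde\tau]$ gives the error bound of [2, Thm. 1].

To quantify the gain from $m>1$, we let $M$ grow under the following assumption.

**Assumption 1.** The two channels are fixed, their alphabets are finite, and all their transition probabilities are positive. The forward capacity $C$ and
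$$D_{\rm f}=\max_{\bar x,\bar x'}D(\bar P_{\bar x}\|\bar P_{\bar x'})$$
are positive. With $K=\log M$, the error targets satisfy $0<\epsilon_M\le\bar\epsilon<1$ and $\log(1/\epsilon_M)/\log K\to a_0<\infty$.

Put $a=\max\{1,a_0\}$, so that $a=1$ for a fixed error target. Let $\ell^*(M)$ be the infimum of $\ell_{\rm a}$ over all $(\ell_{\rm a},M,\epsilon_M)$ codes, and define $\beta_M$ by
$$C\ell^*(M)=(1-\epsilon_M)(K+\beta_M\log K).$$
For a channel $V$ on the forward alphabets, let $C(V)$ be its capacity and $E(V)=\max_xD(V_x\|P_x)$. Set
$$\beta_{\rm up}=a+\Big(a+\frac12\Big)\frac{[C-D_{\rm f}]^+}{D_{\rm f}},\qquad \beta_{\rm low}=a+a\sup_V\frac{[C-D_{\rm f}-C(V)]^+}{D_{\rm f}+E(V)}.$$

**Theorem 2.** Under Assumption 1, the following hold as $M\to\infty$.

(i) $\limsup\beta_M\le\beta_{\rm up}$. This remains true under the deadline $K/C+A\sqrt{K\log K}$ if the constant $A$ is large enough.

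(ii) $\liminf\beta_M\ge\beta_{\rm low}$.

(iii) Restrict the infimum to codes whose letters $f_\nu(U,w)$ are i.i.d. with a fixed capacity-achieving law. All other parts of the code may depend on the codebook arbitrarily. Then $\beta_M\to\beta_{\rm up}$.

*Proof:* See Appendices B and C. ∎

If $D_{\rm f}\ge C$, then $\beta_{\rm low}=\beta_{\rm up}=a$. If $D_{\rm f}<C$, any $V$ of zero capacity shows that $\beta_{\rm low}>a$. Solving for $K$ gives the following.

**Corollary 1.** Let the channels satisfy Assumption 1 and fix $\epsilon\in(0,1)$. The largest $M$ for which an $(\ell,M,\epsilon)$ code exists satisfies
$$\log M^*(\ell,\epsilon)=\frac{\ell C}{1-\epsilon}-\log\ell+o(\log\ell)$$
if and only if $D_{\rm f}\ge C$.

The proof that $\liminf\beta_M\ge a$ uses no property of the feedback channel. Hence, when $D_{\rm f}\ge C$, a noiseless stop signal would save only $o(\log K)$ rounds.

The next result shows that no better codebook or sharper analysis within the classes of [2], [3] can match Theorem 2(i).

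**Proposition 1.** Under Assumption 1, every sequence of $(\ell_{\rm a},M,\epsilon_M)$ codes with memoryless stopping rules satisfies
$$\frac{C\ell_{\rm a}-(1-\epsilon_M)K}{\sqrt K}\to\infty.$$

*Proof:* See Appendix D. ∎

## IV. Numerical Results

Let $n=n_{\rm f}=1$ and fix $\epsilon$. Take a binary symmetric forward channel with crossover probability $0.11$, so that $C\approx0.3466$. For a binary symmetric feedback channel with crossover probability $q$, we have $D_{\rm f}=(1-2q)\log\frac{1-q}{q}$. Theorem 2 bounds the coefficient of $\log K$ as follows.

| $q$ | $D_{\rm f}$ | Lower bound | Upper bound |
|---|---|---|---|
| 0.11 | 1.631 | 1 | 1 |
| 0.29 | 0.376 | 1 | 1 |
| 0.35 | 0.186 | 1.29 | 2.30 |
| 0.40 | 0.081 | 1.87 | 5.92 |

The last two lower bounds use a binary symmetric $V$ with crossover probability $0.35$ and $0.27$, respectively.

A feedback link that flips 29% of its bits thus costs nothing in the logarithmic term. If both links have crossover probability $0.11$, the same holds whenever $n\le4.7\,n_{\rm f}$. These are asymptotic coefficients, and we make no claim about the size of the gain at the 30-bit payloads studied in [2], [3].

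## V. Conclusion

Provisional ACKs let the transmitter gather evidence while the receiver is still confirming its decision. For positive discrete channels and a fixed round structure, this reduces the backoff from more than order $\sqrt K$ to order $\log K$. The noiseless second-order term is attained exactly when $D_{\rm f}\ge C$.

For $D_{\rm f}<C$ we have not found the optimal coefficient over all codes. By Theorem 2(iii), improving on $\beta_{\rm up}$ would require a codebook outside the i.i.d. capacity-achieving ensemble. Round structures that change with $M$, and errors in the end-of-packet indication, are not covered.

## Appendix A: Proof of Theorem 1

Let $U$ consist of $M$ infinite codewords with i.i.d. letters of law $P_X$, together with a uniformly random order of the messages that breaks ties. Let $I_\nu(w)$ be the information density of codeword $w$, and let
$$\tau_{\rm dec}=\min\{\nu\ge1:\max_wI_\nu(w)\ge\gamma_m\}.$$
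Let $N_\nu$ be the number of ACKs sent in the $m-1$ rounds before round $\nu$. The receiver sends
$$F_\nu=\mathrm{ACK}\iff \nu\ge\tau_{\rm dec}\ \text{ or }\ \max_wI_\nu(w)\ge\gamma_{N_\nu+1}.\tag{5}$$
Thus each recent ACK raises the threshold for the next one. The transmitter uses (2). If $\tau_{\rm dec}\le\tau_{\rm tx}$, the decoder outputs the message that maximizes $I_{\tau_{\rm dec}}(w)$. Otherwise it maximizes $\max_{\tau_{\rm tx}-m<k\le\tau_{\rm tx}}I_k(w)$.

For the analysis, let the forward channel run forever. The *forward data* $(U,W,Y^\infty)$ then determine all the $F_\nu$. Generate $\widehat F_\nu$ from an independent uniform variable on $[0,1]$, declaring ACK if it is below $1-p_{\rm sc}$ when $F_\nu=\mathrm{ACK}$, and below $p_{\rm cs}$ otherwise. Since $p_{\rm cs}\le1-p_{\rm sc}$, replacing a NACK by an ACK never increases $\tau_{\rm tx}$. Hence $G_\nu$ is nondecreasing, and given the forward data, $\tau_{\rm tx}\ge\nu$ has probability at most $\xi_\nu$.

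*Service time.* The receiver always sends ACK from round $\tau$ on. Suppose that $I_{\sigma+j-1}\ge\gamma_j$ for all $j\le m$, and that no wrong codeword reaches $\gamma_1$ in the $m-1$ rounds before $\sigma$. We claim that it then sends ACK from round $\sigma$ on.

This is clear if $\tau_{\rm dec}<\sigma$. Otherwise those $m-1$ rounds carry NACKs, so $N_{\sigma+j-1}\le j-1$. By (5), rounds $\sigma,\dots,\sigma+m-1$ carry ACKs. Moreover $\tau_{\rm dec}\le\sigma+m-1$, which proves the claim.

Given the transmitted codeword and $Y^\infty$, the supposition fails with probability at most $\omega$, by the union bound. Monotonicity now gives (3).

*Error probability.* There are three cases.

1. Suppose $\tau_{\rm dec}=\nu\le\tau_{\rm tx}$. An error requires $\tau\ge\nu$ and a wrong codeword that first reaches $\gamma_m$ in round $\nu$ and outranks the true one. This event of the forward data has probability at most $(M-1)J_\nu$. Multiplying by $\xi_\nu$ gives the first sum in (4).

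2. Suppose $\tau_{\rm tx}=\nu<\min\{\tau_{\rm dec},\ell_{\rm m}\}$. Let $r$ be the number of ACKs among $F_{\nu-m+1},\dots,F_\nu$. If $r\ge1$, the last of them was sent in a round $k$ with $N_k\ge r-1$, so $\max_wI_k(w)\ge\gamma_r$. Since $\nu<\tau_{\rm dec}$, this forces $r\le m-1$.

   On an error, the decoded codeword therefore has window maximum at least $\max\{\gamma_r,I^*_\nu\}$, and $\tau>\nu$. For each $r$, the forward data satisfy these conditions with probability at most $\zeta_{\nu,r}$. Given such data, $\tau_{\rm tx}=\nu$ requires $\tau_{\rm tx}\ge\nu-m+1$ and $m-r$ false ACKs in the window. These two events depend on the feedback noise in disjoint sets of rounds, so their joint probability is at most $\xi_{\nu-m+1}p_{\rm cs}^{m-r}$. This gives the second sum.

3. Suppose $\tau_{\rm tx}=\ell_{\rm m}<\tau_{\rm dec}$. An error requires $\tau>\ell_{\rm m}$ and a wrong codeword with window maximum at least $I^*_{\ell_{\rm m}}$. This gives the last term. ∎

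## Appendix B: Proof of Theorem 2(i)

From here on, Assumption 1 holds, $K$ is large, and $\lambda=\log K$. Let $Q$ be the capacity-achieving output distribution, and put
$$\jmath(x,y)=\log\frac{P_x(y)}{Q(y)},\qquad d(x)=D(P_x\|Q).$$
The function $\jmath$ is bounded. It is standard that $d(x)\le C$ for every $x$, with equality on the support of any capacity-achieving input distribution.

The letter $c$ denotes a positive constant that may change from line to line. Constants may depend on the channels and on fixed parameters such as $\eta$, but not on $M$ or on the round.

**Lemma 1.** Let $P_X$ achieve capacity. Let $Y_j\sim Q$ and $\widetilde X_j\sim P_X$ all be independent, and put $\widetilde S_t=\sum_{j\le t}\jmath(\widetilde X_j,Y_j)$. There is an event $\mathcal Y_0$, determined by $Y^\infty$ and of probability $1-O(e^{-cK})$, on which
$$\mathbb E\big[e^{\widetilde S_t}\mathbb 1\{z\le\widetilde S_t<z+1\}\,\big|\,Y^\infty\big]=O(K^{-1/2}),\qquad \mathbb P[\widetilde S_t\ge z\mid Y^\infty]=O(K^{-1/2}e^{-z}),$$
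uniformly in $t\ge K/(2C)$ and $z\in\mathbb R$.

*Proof:* Since $C>0$, there is a $y_0$ for which $P_x(y_0)$ is not constant on the support of $P_X$. Let $\mathcal Y_0$ be the event that $y_0$ occurs at least $Q(y_0)K/(4C)$ times in the first $\lceil K/(2C)\rceil$ outputs. Hoeffding's inequality gives its probability.

The first expectation is the conditional probability that $\sum_{j\le t}\jmath(X'_j,Y_j)\in[z,z+1)$, where the $X'_j$ are independent with laws $P_X(x)e^{\jmath(x,Y_j)}$. Condition on the terms with $Y_j\ne y_0$. At least $cK$ terms remain, and they are i.i.d., bounded, and nondegenerate. The Berry–Esseen theorem gives the first bound. Summing over consecutive unit intervals gives the second. ∎

*Frames.* Let $\rho=\min\{C,D_{\rm f}\}$, fix $0<\eta<\min\{\rho,1\}$, and group the rounds into frames of length $B=\lceil\sqrt\lambda\rceil$. Choose $\bar x,\bar x'$ attaining $D_{\rm f}$.

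The bit computed after forward frame $j$ is sent in the feedback phases of rounds $jB,\dots,(j+1)B-1$, by repeating $\bar x$ for ACK and $\bar x'$ for NACK. The transmitter detects ACK if the log-likelihood ratio is at least $B(D_{\rm f}-\eta)$. The Markov and Hoeffding inequalities give
$$p_{\rm cs}\le e^{-B(D_{\rm f}-\eta)},\qquad p_{\rm sc}\le e^{-cB}.$$

We apply Theorem 1 to frames, with i.i.d. capacity-achieving letters. A stop after frame $j$ takes effect in round $(j+1)B-1$, and the decoder ignores the last $B-1$ outputs. The result is a code in the sense of Definition 1. Choose
$$m=1+\Big\lceil\frac{(a+\frac12+2\eta)\lambda}{B(\rho-\eta)}\Big\rceil,\qquad\gamma_r=K-\Big(\frac12-\eta\Big)\lambda+(r-1)B(C-\eta)\quad(1\le r\le m),$$
$$\nu_0=\Big\lfloor\frac{K/C-A\sqrt{K\lambda}}B\Big\rfloor,\qquad\ell_{\rm m}=\Big\lfloor\frac{K/C+A\sqrt{K\lambda}}B\Big\rfloor-1.$$
The stated deadline is met, $m=O(\sqrt\lambda)$, and $\gamma_1,\dots,\gamma_m$ are $K+O(\lambda)$. If $A$ is large enough in terms of $a$ and the forward channel, Hoeffding's maximal inequality gives
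$$\mathbb P[\sigma<\nu_0]+\mathbb P[\tau>\ell_{\rm m}]\le K^{-a-1}.\tag{6}$$

*Error probability.* The process $e^{\widetilde I_\nu}$ is a nonnegative martingale of mean one. Hence the first term of (4) is at most
$$M\,\mathbb P[\tilde\tau<\infty]\le e^{K-\gamma_m}\le K^{-a-3\eta}.$$
For $r\ge1$ and $\nu\ge\nu_0+m-1$, Lemma 1 gives $\zeta_{\nu,r}=O(m)\,e^{-(r-1)B(C-\eta)}$. Together with $\zeta_{\nu,0}\le1$, this shows that for $0\le r<m$,
$$p_{\rm cs}^{m-r}\zeta_{\nu,r}=O(m)\,e^{-(m-1)B(\rho-\eta)}=O(m)\,K^{-a-1/2-2\eta}.$$
The double sum in (4) has $O(m\sqrt{K\lambda})$ terms. The last term of (4) is bounded by (6). The error probability is therefore at most $K^{-a-\eta}$.

*Service time.* The mean waiting time for $m$ consecutive correctly detected ACKs is $\sum_{j=1}^m(1-p_{\rm sc})^{-j}=m(1+o(1))$. Hence $G_\nu\le\max\{\nu,\nu_0\}+m(1+o(1))$. By (3), the mean number of frames is at most
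$$\mathbb E[\sigma]+\nu_0\mathbb P[\sigma<\nu_0]+\mathbb E[\omega(\tau-\sigma)]+m(1+o(1)).$$
Wald's identity gives $BC\,\mathbb E[\sigma]\le\gamma_1+O(B)$, and the second term is $o(1)$ by (6).

The condition in the definition of $\omega$ holds if each of the $m-1$ frames after $\sigma$ adds at least $B(C-\eta)$ to the information density. Hoeffding's inequality, (6), and Lemma 1 thus give
$$\mathbb E[\omega]\le me^{-cB}+O(mK^{-\eta})+o(1)=o(1).$$
Hoeffding's inequality also gives $\mathbb P[\tau-\sigma>k]\le e^{-ckB}$ for $k\ge m$. Therefore $\mathbb E[\omega(\tau-\sigma)]\le m\,\mathbb E[\omega]+o(1)=o(m)$. The mean number $\ell$ of rounds satisfies
$$C\ell\le K+\Big(\frac{(a+\frac12+2\eta)C}{\rho-\eta}-\frac12+\eta+o(1)\Big)\lambda.$$

Finally, drop the packet with probability $\epsilon_M-K^{-a-\eta}$, which is nonnegative for large $K$. The error probability is then at most $\epsilon_M$, and the mean service time is $(1-\epsilon_M)\ell+o(1)$. Letting $\eta\to0$ gives $\limsup\beta_M\le(a+\frac12)C/\rho-\frac12=\beta_{\rm up}$. ∎

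## Appendix C: Proof of Theorem 2(ii) and (iii)

### A. Preliminaries

Fix a code and write $T=\tau_{\rm tx}$. Let both channels run forever, and put $\mathcal F_t=\sigma(U,W,Y^t,\bar Y^t)$. Define
$$S_t(w)=\sum_{j\le t}\jmath(f_j(U,w),Y_j),\qquad S_t=S_t(W),\qquad \Delta_t=\sum_{j\le t}\big(C-d(X_j)\big),$$
$$R_t=S_t+\Delta_t,\qquad Z_t=R_t-Ct.$$
The sequence $\Delta_t$ is nonnegative, nondecreasing, and determined by $(U,W)$. The process $Z_t$ is a martingale with bounded increments.

Let $\mathbb Q$ be the law of the same system when the $Y_j$ are i.i.d. with law $Q$ and independent of $(U,W)$. Then $d\mathbb P/d\mathbb Q=e^{S_t}$ on $\mathcal F_t$. Under $\mathbb Q$, the message is independent of $(U,Y^\infty,\bar Y^\infty)$. Changing measure on each event $\{T=t\}$, or at a fixed time $t$, gives
$$\mathbb P[S_T\le-z]\le e^{-z},\quad \mathbb P[\widehat W=W,\,S_T\le K-z]\le e^{-z},\quad\mathbb P[\widehat W_t=W,\,S_t\le K-z]\le e^{-z}.\tag{7}$$

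**Lemma 2.** Let $h\to\infty$ with $h=O(\sqrt K)$, and fix $\eta>0$. Consider codes with error probability at most $\epsilon_M$ and $C\,\mathbb E[T]\le(1-\epsilon_M)(K+h)$. Then the event
$$\mathcal E=\{\widehat W\ne W,\ T\ge K/(2C)\}$$
has probability $O(h/K)$. Moreover, there are constants $A,c_0>0$ such that, with $t_0=\lfloor K/C-A\sqrt K\rfloor$ and $t_1=\lceil K/C+A\sqrt K\rceil$, the event
$$\mathcal G=\Big\{t_0\le T\le t_1,\ \max_{t\le t_1}|Z_t|\le A\sqrt K,\ S_T\ge K-A,\ R_T\le K+(1+\eta)h\Big\}$$
has probability at least $c_0$ for large $K$.

*Proof:* Optional stopping gives $C\,\mathbb E[T]=\mathbb E[R_T]$. By Azuma's inequality, outside an event $\mathcal O$ of probability $O(e^{-cK})$ we have $R_t\ge Ct/2$ for all $t\ge K/(2C)$.

Let $\mathcal C=\{\widehat W=W\}$. Since $R_T\ge S_T$, integrating (7) shows that $[-R_T]^+$ and $[K-R_T]^+\mathbb 1_{\mathcal C}$ have mean at most one. Therefore
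$$\mathbb E[R_T]\ge K\,\mathbb P[\mathcal C]+\mathbb E\big[[R_T-K]^+\mathbb 1_{\mathcal C}\big]+\tfrac K4\mathbb P[\mathcal E]-3.$$
Using $\mathbb P[\mathcal C]\ge1-\epsilon_M$, we get
$$\mathbb E\big[[R_T-K]^+\mathbb 1_{\mathcal C}\big]+\tfrac K4\mathbb P[\mathcal E]\le(1-\epsilon_M)h+3.$$
This proves the first claim. By Markov's inequality, it also gives, for a suitable $c_0>0$,
$$\mathbb P[\mathcal C,\ R_T\le K+(1+\eta)h]\ge\frac{(1-\bar\epsilon)\eta}{1+\eta}-o(1)\ge4c_0.$$

From this event remove $\mathcal O$, $\mathcal C\cap\{S_T<K-A_0\}$, and $\{\max_{t\le3K/C}|Z_t|>A_0\sqrt K\}$. For a large constant $A_0$, each has probability at most $c_0$, by (7) and Kolmogorov's inequality. On the remainder, $T\le3K/C$, and hence $CT=R_T-Z_T=K+O(\sqrt K)$. Take $A\ge A_0$ large enough. ∎

**Lemma 3.** Fix $\theta\ge0$ and $\eta>0$. Let $\mu$ and $\mu'$ be product laws with $u\le\theta\lambda$ factors, drawn from a fixed finite family of laws on a finite set. Suppose that $D(\mu'_j\|\mu_j)\le d_0<\infty$ for all $j$. Then every set $\mathcal B$ satisfies
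$$\mu(\mathcal B)\ge e^{-ud_0}K^{-\eta}\big(\mu'(\mathcal B)-K^{-c}\big).$$

*Proof:* By Hoeffding's inequality, $\log(\mu'/\mu)\le ud_0+\eta\lambda$ outside a set of $\mu'$-probability at most $K^{-c}$. ∎

### B. A Bound in Terms of Lists

Let $b>\max\{0,\liminf\beta_M\}$. Along a subsequence there are codes satisfying the hypothesis of Lemma 2 with $h=b\lambda$. Fix a small $\eta>0$ and put $b'=(1+\eta)b$. Then
$$\mathbb P[\mathcal E]\le\min\{\epsilon_M,O(\lambda/K)\}\le K^{-a+o(1)}.\tag{8}$$

Fix $\theta\ge0$ and let $u=\lfloor\theta\lambda\rfloor$. Below, $t$ ranges over $\{t_0,\dots,t_1\}$, and $s$ always means $t-u$. Call a family of events $(\mathcal B_t)$ *negligible* if
$$\sum_t\mathbb P[\mathcal G\cap\{T=t\}\cap\mathcal B_t]\to0.$$

**Step 1: Localization.** The increments of $R$ are bounded. For some constant $A_1$, we therefore have
$$\mathcal G\cap\{T=t\}\subseteq\mathcal N_t:=\{|R_s-K|\le A_1\lambda\}\in\mathcal F_s.$$
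After $R$ first visits $[K-A_1\lambda,K+A_1\lambda]$, a visit $k\ge4A_1\lambda/C$ rounds later requires $Z$ to fall by at least $Ck/2$. By Azuma's inequality, this has probability at most $e^{-ck}$. Hence
$$\sum_t\mathbb P[\mathcal N_t]=O(\lambda).\tag{9}$$

Put $z_1=K+(b'+\eta)\lambda-Cu$. On $\mathcal G\cap\{T=t\}$, the inequality $S_s>z_1$ forces $Z_t-Z_s<-\eta\lambda$. Given $\mathcal F_s$, the latter has probability at most $K^{-c}$. By (9), the events $\{S_s>z_1\}$ are negligible.

**Step 2: Feedback noise can imitate the last $u$ rounds.** Given $(U,\bar Y^s)$, let $\phi_t$ be the largest probability of $\{T=t\}$ over all choices of the feedback inputs in rounds $s+1,\dots,t$. Define
$$\mathcal A_t=\{\phi_t\ge\lambda^{-2}\}\in\sigma(U,\bar Y^s).$$
Given $\mathcal F_s$ and $Y^\infty$, the actual feedback inputs are fixed and the remaining feedback outputs are independent. Thus $\mathbb P[T=t\mid\mathcal F_s,Y^\infty]\le\phi_t$. By (9), the events $\mathcal A_t^c$ are negligible.

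On $\mathcal A_t$, apply Lemma 3 with $\mu'$ the output law of the maximizing inputs and $\mu$ that of the actual inputs. This gives
$$\mathbb P[T=t\mid\mathcal F_s,Y^\infty]\ge e^{-uD_{\rm f}}K^{-2\eta}.$$
Consequently,
$$\sum_t\mathbb P[\mathcal A_t,\ \widehat W_t\ne W]\le e^{uD_{\rm f}}K^{2\eta}\,\mathbb P[\widehat W\ne W,\ t_0\le T\le t_1].\tag{10}$$
The derivation of (10) remains valid if the same code is run over another forward channel. For $u=0$ we have $\mathcal A_t=\{T=t\}$, and (10) needs no assumption on the feedback channel.

**Step 3: Forward noise can imitate $\mathbb Q$.** We construct events $\mathcal K_t\in\sigma(U,Y^s)$, with negligible complements, such that
$$\sum_t\mathbb Q[\mathcal A_t\cap\mathcal K_t]\le e^{uD_{\rm f}}K^{-a+4\eta}.\tag{11}$$

For a suitable constant $A_2$, the event $\mathcal G$ is contained in
$$\mathcal H=\Big\{\max_{k\le t_1}S_k\le K+A_2\sqrt K,\ \ \Delta_{t_0}\le K/8\Big\}\in\sigma(U,W,Y^{t_1}).$$
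Let $\delta=A_3/\sqrt K$, with the constant $A_3$ chosen below, and let
$$\Pi(y'|y)=(1-\delta)\mathbb 1\{y'=y\}+\delta Q(y').$$
Pass each $Y_j$ independently through $\Pi$ to get $Y'_j$, and pass $Y'_j$ through $\Pi$ to get $Y''_j$. Then $Y''$ is the output of the memoryless channel $(1-\delta')P_x+\delta'Q$, where $\delta'=2\delta-\delta^2$. Run the receiver and the feedback link on $Y''$, with fresh feedback noise. Double primes mark the quantities of this second system.

*(a) Rare events stay rare.* On $\mathcal F_{t_1}$, the likelihood ratio of the second system to the first is
$$\prod_{j\le t_1}\big(1+\delta'(e^{-\jmath(X_j,Y_j)}-1)\big).$$
Given $(U,W)$, the factors are independent, have mean one, and equal $1+O(K^{-1/2})$. For each fixed $r>1$, the $r$th moment of the product is thus $(1+O(1/K))^{t_1}=O(1)$. Hölder's inequality gives
$$\mathbb P[\mathcal B'']=O\big(\mathbb P[\mathcal B]^{1-1/r}\big)\qquad\text{for }\mathcal B\in\mathcal F_{t_1}.\tag{12}$$
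Apply (10) to the second system, and use (8) and (12) with $r$ large. This yields
$$\sum_t\mathbb P[\mathcal A''_t,\ \widehat W''_t\ne W]\le e^{uD_{\rm f}}K^{-a+3\eta}.\tag{13}$$

*(b) On $\mathcal H$, the second system cannot decode.* Let $\alpha(x)=\sum_y\sqrt{P_x(y)Q(y)}$. Both $1-\alpha(x)^2$ and $d(x)$ vanish exactly when $P_x=Q$. Since the input alphabet is finite, $1-\alpha(x)^2\ge c_1d(x)$ for some $c_1>0$.

If $\Delta_{t_0}\le K/8$, then $\sum_{j\le t}d(X_j)\ge K/2$, and
$$\mathbb E\big[e^{(S''_t-S_t)/2}\,\big|\,U,W\big]=\prod_{j\le t}\big(1-\delta'(1-\alpha(X_j)^2)\big)\le e^{-c_1A_3\sqrt K/2}.$$
On $\mathcal H$, the inequality $S''_t>K-\sqrt K$ implies $S''_t-S_t>-(A_2+1)\sqrt K$. With $A_3=(A_2+3)/c_1$, Markov's inequality gives $\mathbb P[\mathcal H,\,S''_t>K-\sqrt K]\le e^{-\sqrt K}$.

By (7) and (12), $\mathbb P[\widehat W''_t=W,\,S''_t\le K-\sqrt K]=O(e^{-\sqrt K/2})$. Hence $\mathbb P[\mathcal H,\,\widehat W''_t=W]=O(e^{-\sqrt K/2})$, and (13) implies
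$$\sum_t\mathbb P[\mathcal H\cap\mathcal A''_t]\le2e^{uD_{\rm f}}K^{-a+3\eta}.\tag{14}$$

*(c) The output of the second system covers $Q$.* For $k\le t_1$, define the following densities, which also depend on $U$:
$$\Lambda'_k(y^k)=\frac{\mathbb P[\mathcal H,\ (Y')^k=y^k\mid U]}{Q^k(y^k)},\qquad\Lambda''_k(y^k)=\frac{\mathbb P[\mathcal H,\ (Y'')^k=y^k\mid U]}{Q^k(y^k)}.$$
Since $Q(y)\Pi(y'|y)=Q(y')\Pi(y|y')$, we have $\Lambda''_k(y^k)=\sum_{v^k}\Pi^k(v^k|y^k)\Lambda'_k(v^k)$, where $\Pi^k$ is the product kernel. Evaluating this at the *original* output gives
$$\Lambda''_k(Y^k)=\mathbb E\big[\Lambda'_k((Y')^k)\,\big|\,U,W,Y^{t_1}\big].\tag{15}$$

Let $L=\min_{k\le t_1}\Lambda'_k((Y')^k)$. Given $U$, the strings at which $\Lambda'$ first falls below $z$ form a prefix-free set, so their $Q$-probabilities sum to at most one. Hence $\mathbb P[\mathcal H,\,L<z]\le z$.

If $\min_{k\le t_1}\Lambda''_k(Y^k)<1/\lambda$, then (15) shows that the conditional mean of $L$ is below $1/\lambda$. In that case $L<2/\lambda$ with conditional probability at least $1/2$. Therefore
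$$\mathbb P\Big[\mathcal H,\ \min_{k\le t_1}\Lambda''_k(Y^k)<1/\lambda\Big]\le4/\lambda.$$
So the events $\mathcal K_t=\{\Lambda''_s(Y^s)\ge1/\lambda\}$ have negligible complements.

The conditional probability of $\mathcal A_t$ given $U$ and the first $s$ forward outputs is the same function in every system. In the second system it is unaffected by further conditioning on $\mathcal H$. Thus
$$\mathbb P[\mathcal H\cap\mathcal A''_t]=\mathbb E_{\mathbb Q}\big[\Lambda''_s(Y^s)\mathbb 1_{\mathcal A_t}\big]\ge\lambda^{-1}\mathbb Q[\mathcal A_t\cap\mathcal K_t].$$
Together with (14), this proves (11).

**Step 4: Lists.** Suppose that we have sets of messages $\mathcal L_t$, determined by $(U,Y^s)$, and a number $\psi$ such that
$$\text{the events }\{W\notin\mathcal L_t\}\text{ are negligible},\qquad\frac1M\sum_{w\in\mathcal L_t}e^{S_s(w)}\le\psi.\tag{16}$$
Remove the negligible events from $\mathcal G$ and change measure at time $s$. Since $W$ is uniform and independent of $(U,Y^s,\bar Y^s)$ under $\mathbb Q$,
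$$c_0-o(1)\le\sum_t\mathbb P[\mathcal A_t\cap\mathcal K_t,\ W\in\mathcal L_t]\le\psi\sum_t\mathbb Q[\mathcal A_t\cap\mathcal K_t].$$
By (11), for large $K$,
$$\psi\,e^{uD_{\rm f}}K^{-a+4\eta}\ge c_0/2.\tag{17}$$

### C. Arbitrary Codes

Fix a channel $V$ with capacity-achieving output distribution $Q_V$, so that $D(V_x\|Q_V)\le C(V)$ for all $x$. Choose
$$0\le\theta\le\frac{a-4\eta}{D_{\rm f}+E(V)}.\tag{18}$$
Given $(U,Y^s)$, let $\mathcal D_w$ be the set of continuations $(y_{s+1},\dots,y_t)$ on which $g_t$ outputs $w$. Put
$$\mathcal L^0_t=\{w:Q_V^u(\mathcal D_w)\ge e^{-uC(V)}K^{-2\eta}\}.$$
The sets $\mathcal D_w$ are disjoint, so $|\mathcal L_t^0|\le e^{uC(V)}K^{2\eta}$.

Suppose that $W\notin\mathcal L^0_t$. By Lemma 3, the set $\mathcal D_W$ has probability at most $K^{-\eta}+K^{-c}$ when $X_{s+1},\dots,X_t$ are sent over $V$. Apply Lemma 3 again, now to the complement of $\mathcal D_W$ and the true channel. This gives
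$$\mathbb P[\widehat W_t\ne W\mid\mathcal F_s]\ge\tfrac12e^{-uE(V)}K^{-\eta}.$$
By (10), (8), and (18),
$$\sum_t\mathbb P[\mathcal A_t,\ W\notin\mathcal L^0_t]\le2e^{u(D_{\rm f}+E(V))}K^{3\eta}\,\mathbb P[\mathcal E]\le K^{-\eta+o(1)}.$$

In view of Steps 1 and 2, the lists $\mathcal L_t=\{w\in\mathcal L^0_t:S_s(w)\le z_1\}$ satisfy (16) with $\psi=K^{b'+3\eta}e^{-u(C-C(V))}$. Then (17) gives
$$b'\ge a+\theta\,\big(C-C(V)-D_{\rm f}\big)-7\eta.$$
Take the better endpoint in (18), let $\eta\to0$, and take the supremum over $V$. This gives $b\ge\beta_{\rm low}$. Since $b>\max\{0,\liminf\beta_M\}$ was arbitrary and $\beta_{\rm low}>0$, part (ii) follows.

### D. I.i.d. Codebooks

Now let $\beta_M$ refer to the restricted class in (iii). Subsections B and C apply unchanged, and $\Delta_t=0$. Choose $\theta=(b'+\frac12)/C$, so that $z_1=K-(\frac12-\eta)\lambda+O(1)$. Put
$$\mathcal L^0_t=\{w:K-A_1\lambda\le S_s(w)\le z_1\},\qquad\Psi_t=\frac1M\sum_{w\in\mathcal L_t^0}e^{S_s(w)},\qquad\psi=K^{-1/2+2\eta}.$$
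By Step 1, the events $\{W\notin\mathcal L^0_t\}$ are negligible.

The transmitted codeword contributes $O(K^{-1/2+\eta})$ to $\Psi_t$. Given $(W,X^\infty,Y^\infty)$, the other codewords are still i.i.d. By Lemma 1, on $\mathcal Y_0$ their contribution has conditional mean $O(\lambda K^{-1/2})$. On $\mathcal Y_0$, the conditional probability of $\Psi_t>\psi$ is therefore $O(\lambda K^{-2\eta})$. Since $\mathcal N_t$ is determined by $(X^\infty,Y^\infty)$, (9) gives
$$\sum_t\mathbb P[\mathcal N_t,\ \Psi_t>\psi]=O(\lambda^2K^{-2\eta})+O(\sqrt Ke^{-cK})\to0.$$

Thus (16) holds with $\mathcal L_t=\mathcal L^0_t$ when $\Psi_t\le\psi$, and $\mathcal L_t=\emptyset$ otherwise. By (17),
$$\big(b'+\tfrac12\big)D_{\rm f}/C\ge a+\tfrac12-6\eta.$$
Letting $\eta\to0$ gives $b\ge(a+\frac12)C/D_{\rm f}-\frac12$. Subsection C gives $b\ge a$, so $b\ge\beta_{\rm up}$. The codes of Appendix B belong to the restricted class, which completes the proof of (iii). ∎

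## Appendix D: Proof of Proposition 1

Suppose the claim fails. Along a subsequence, Lemma 2 then applies with $\eta=1$ and $h$ a constant multiple of $\sqrt K$. In particular $\mathbb P[\mathcal E]\to0$.

Given $U$, let $q_\nu(\bar x)$ be the probability that $\bar g_\nu$ declares ACK when the feedback input is $\bar x$, and let $q^*_\nu=\max_{\bar x}q_\nu(\bar x)$. Then $q_\nu(\bar x)\ge q_\nu^*/\Gamma$, where
$$\Gamma=\max_{\bar x,\bar x',\bar y}\frac{\bar P_{\bar x}(\bar y)}{\bar P_{\bar x'}(\bar y)}<\infty.$$
Put $t'=\lceil K/(2C)\rceil$ and $\pi=1-\prod_{t'<\nu\le t_1}(1-q^*_\nu)$. The function $z\mapsto1-\prod_{t'<\nu\le t_1}(1-zq^*_\nu)$ is concave on $[0,1]$ and vanishes at zero. Hence, on $\{T>t'\}$,
$$\pi/\Gamma\le\mathbb P[T\le t_1\mid\mathcal F_{t'},Y^\infty]\le\pi.\tag{19}$$

Let $\mathcal J=\{T>t',\ Z_{t'}\le A\sqrt K,\ \Delta_{t_0}\le K/8\}\in\mathcal F_{t'}$. Since $\mathcal G\subseteq\mathcal J\cap\{T\le t_1\}$, the upper bound in (19) gives $\mathbb E[\pi\mathbb 1_{\mathcal J}]\ge c_0$.

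On $\mathcal J$ we have $\sum_{t'<j\le t_0}d(X_j)\ge K/4$, so at least $K/(4C)$ of these letters have $d(X_j)>0$. For each such letter, $\jmath(X_j,Y_j)$ is nondegenerate. Indeed, $P_x$ has full support, so a constant value would force $P_x=Q$.

Given $\mathcal F_{t'}$, on $\mathcal J$, the difference $Z_{t_1}-Z_{t'}$ is thus a centered sum of bounded independent terms with variance of order $K$. Moreover $S_{t_1}\le Ct_1+A\sqrt K+(Z_{t_1}-Z_{t'})$ there. The Berry–Esseen theorem gives
$$\mathbb P[S_{t_1}\le K-\sqrt K\mid\mathcal F_{t'}]\ge c\quad\text{on }\mathcal J.$$
By the lower bound in (19),
$$\mathbb P[t'<T\le t_1,\ S_{t_1}\le K-\sqrt K]\ge c\,c_0/\Gamma.$$
On the other hand, changing measure at time $t_1$ gives
$$\mathbb P[\widehat W=W,\ T\le t_1,\ S_{t_1}\le K-\sqrt K]\le e^{K-\sqrt K}\,\mathbb Q[\widehat W=W,\ T\le t_1]\le e^{-\sqrt K}.$$
So $\mathbb P[\mathcal E]$ is bounded away from zero, a contradiction. ∎

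## References

[1] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[2] J. Östman, R. Devassy, G. Durisi, and E. G. Ström, "Short-packet transmission via variable-length codes in the presence of noisy stop feedback," arXiv:1909.01049, 2019.

[3] J. Östman, "Short-packet communication with noisy stop feedback: Fundamental bounds and explicit codes," arXiv:2612.04737, 2026.

[4] R. C. Yavas and V. Y. F. Tan, "Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities," arXiv:2401.16726, 2024.

[5] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

[6] S. C. Draper and A. Sahai, "Variable-length channel coding with noisy feedback," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[7] U. Niesen and A. Tchamkerten, "Tracking stopping times through noisy observations," *IEEE Trans. Inf. Theory*, vol. 55, no. 1, 2009.

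[8] S. R. Khosravirad and H. Viswanathan, "Analysis of feedback error in automatic repeat request," arXiv preprint, 2017.

[9] N. Strodthoff, B. Göktepe, T. Schierl, C. Hellge, and W. Samek, "Enhanced machine learning techniques for early HARQ feedback prediction in 5G," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 11, 2019.

[10] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[11] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, 1998.

[12] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I," *Inf. Control*, vol. 10, 1967.

[13] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2020.

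[14] K. Li and A. Winter, "Squashed entanglement, k-extendibility, quantum Markov chains, and recovery maps," *Found. Phys.*, vol. 48, 2018.
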